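# The Error Exponent at Capacity of State-Dependent Channels With Feedback and Non-Causal State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability function of variable-length feedback codes is studied for finite state-dependent memoryless channels of positive capacity, with i.i.d. states known non-causally to the encoder only. Its limit as the rate approaches capacity is determined in single-letter form for every such channel. For channels without states this limit is either zero or infinite, but here it can be positive and finite. This happens exactly when error-free variable-length communication is impossible, yet would become possible if the decoder also knew the states. The reliability function is further determined at all positive rates below capacity when each state has at most one output letter that is reachable from every input. This class includes all deterministic channels. For a memory whose cells are stuck at a uniformly random bit with probability $q$, the function equals $\log(1/q)+C-R$.

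## I. Introduction

With noiseless feedback and a random decoding time, a discrete memoryless channel (DMC) behaves in one of two ways. Either its capacity $C$ can be approached with no errors at all, or its optimal error exponent is $C_1(1-R/C)$ for a finite constant $C_1$, and thus vanishes at capacity. This is Burnashev's theorem [2]. Como, Yüksel, and Tatikonda [3] established the same alternative for ergodic Markov channels whose states are known causally at both ends.

Kovačević, Wang, and Tan [1] determined which state-dependent channels admit error-free communication under several models of state information. One of their findings is that, in this respect, an encoder that knows all future states can do no more than one that knows only the current state. We ask what knowledge of the future is worth on the channels that *fail* their criterion. Must the error exponent then vanish at capacity?

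It need not, and the dividing line is a second condition from [1], which arose there for a decoder that sees the states. We find the exact limiting exponent, and for a class of channels the whole reliability function.

Earlier bounds on error exponents with non-causal state information concern block codes without output feedback, with ordinary decoding [4], [5] or with erasures [6]. The variable-length bound of [7] concerns states known to neither party. To our knowledge, the reliability function considered here has not been studied before.

### A. The Channel Model, Definitions, and Notation

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite, the channel law is $W(y|x,s)$, and the states are i.i.d. with distribution $Q$. We assume that $Q(s)>0$ for all $s$, and that each output letter is possible for some input and state. Logarithms are natural and $\|\cdot\|$ is the $\ell_1$ norm. The second argument of a divergence $D(\cdot\|\cdot)$ may have total mass less than one.

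An $(\ell,|\mathcal M|,\epsilon)$ variable-length feedback (VLF) code, for a message $M$ uniform on $\mathcal M$ and independent of the states, consists of

- encoders $X_n=f_n(M,Y^{n-1},S^\infty)$, $n\ge1$;
- decoders $g_n(Y^n)$, $n\ge1$;
- a stopping time $\tau$ of the output sequence, with $\mathbb E[\tau]\le\ell$ and $\mathbb P[g_\tau(Y^\tau)\ne M]\le\epsilon$.

This is the model $(\mathrm{nc},\text{-})$ of [1].

**Definition 1.** The *reliability function* $E(R)$ is the supremum of $\liminf\frac1\ell\log\frac1\epsilon$ over sequences of VLF codes with $\ell\to\infty$ and $\liminf\frac1\ell\log|\mathcal M|\ge R$. It is non-increasing, and we write $E(C^-)=\lim_{R\uparrow C}E(R)$.

Let $\mathcal P$ be the set of $Y$-marginals of the distributions $Q(s)P_{UX|S}(u,x|s)W(y|x,s)$. For $P\in\mathcal P$ put
$$K(P)=\max_{P_{UX|S}:\,P_Y=P}\big(I(U;Y)-I(U;S)\big).$$
The capacity is the Gel'fand–Pinsker capacity $C=\max_PK(P)$ [8], [1, Thm 1]. We assume throughout that $C>0$ and $0<R<C$.

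**Lemma 1.** *The function $K$ is non-negative, concave, and upper semicontinuous. It has a unique maximizer $P^*$, which has full support, and*
$$K(P)+D(P\|P^*)\le C\qquad\text{for all }P\in\mathcal P.\tag{1}$$

*Proof:* See the Appendix. ∎

Call a set $F\subseteq\mathcal Y$ *avoidable* in state $s$ if $W(F|x,s)=0$ for some $x$, and *unavoidable* otherwise. The following two conditions appear in [1, Thm 2]:
$$\exists y\ \ \forall s\ \ \exists x\qquad W(y|x,s)=0,\tag{2}$$
$$\exists s,x,x',y\qquad W(y|x,s)=0<W(y|x',s).\tag{3}$$
By that theorem, the zero-error VLF capacity of our model is $C$ if (2) holds and zero otherwise. In particular, (2) gives $E(R)=\infty$. The weaker condition (3) characterizes positive zero-error VLF capacity when the decoder also knows the states.

**Definition 2.** A partition of $\mathcal Y$ is *admissible* if in every state at most one of its cells is unavoidable.

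The trivial partition is admissible. Supersets of unavoidable sets are unavoidable, so the common refinement of two admissible partitions is admissible. Hence there is a finest admissible partition $\mathcal Y_0,\dots,\mathcal Y_{k-1}$. The index $a(y)$ of the cell containing $y$ is called the *label* of $y$. Let $\mathcal S_a$ be the set of states in which $\mathcal Y_a$ is unavoidable. These sets are disjoint, but need not cover $\mathcal S$.

A *strategy* is a map $\phi:\mathcal S\to\mathcal X$. Define
$$G_\phi(s,y)=Q(s)\,W(y|\phi(s),s)\,\mathbf 1\{s\in\mathcal S_{a(y)}\},\tag{4}$$
$$\rho(P)=\min_{Q'}\ \max_\phi\ \min_{\Gamma:\ \Gamma_S=Q',\ \Gamma_Y=P}D(\Gamma\|G_\phi),\tag{5}$$
where $Q'$ and $\Gamma$ range over distributions on $\mathcal S$ and $\mathcal S\times\mathcal Y$. Finally, let
$$w(y)=\sum_sQ(s)\min_xW(y|x,s).$$
Condition (2) fails exactly when $w(y)>0$ for all $y$.

### B. Main Results and Paper Outline

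The main result (Theorem 8) is that
$$E(C^-)=\begin{cases}\infty,&\text{if (2) holds},\\ \rho(P^*)\in(0,\infty),&\text{if (3) holds and (2) fails},\\ 0,&\text{if (3) fails}.\end{cases}$$

Section II gives the coding scheme (Theorem 3). Section III contains the converse bounds (Theorem 7). Their main ingredient, Lemma 6, limits how well an encoder with feedback and non-causal state information can keep the output out of a prescribed set.

Section IV combines these bounds. It also determines $E(R)$ on all of $(0,C)$ when each state has at most one unavoidable letter (Theorem 9), and shows that $E(R)$ can be nonlinear even when all transition probabilities are positive. Section V lists open problems.

## II. Reliability Function: Lower Bound

In the Yamamoto–Itoh scheme [9], the encoder sends the message and then confirms or denies the decoder's estimate. A "disprover" in Massey's sense (see [1]) makes the confirmation error-free. Under (3) a disprover may exist only in certain states, which the decoder cannot see. The encoder can, however, announce *before sending the message* where these states will occur *after* it.

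If the announcement is received incorrectly, the encoder uses the whole data block to raise an alarm. Such alarms are due to Kudryashov [10]. Borade, Nakiboğlu, and Zheng [11, Thms 2, 5, 8] showed that, on a positive DMC with feedback operating at capacity, one special message or bit can be protected with optimal exponent $\max_xD(P^*\|W(\cdot|x))$. This is $\rho(P^*)$ when there is a single state. In our scheme, protecting the announcement protects the entire message.

The optimal alarm needs two further devices: a strategy adapted to the type of the states, and a checksum of the labels.

Define $\rho_\delta(P)$ as in (5), with $\Gamma_Y=P$ relaxed to $\|\Gamma_Y-P\|\le\delta$. Then $\rho_\delta(P)\uparrow\rho(P)$ as $\delta\downarrow0$. To see this, take a subsequence along which the minimizing $Q'$ and the finitely many minimizing $\Gamma$'s converge, and use lower semicontinuity. Let $\mathcal T_n$ be the set of sequences in $\mathcal Y^n$ whose type is within $\delta$ of $P$.

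**Lemma 2.** *Fix $P$ and $\delta,\theta>0$. There is an integer $L$ such that, for every $n$, there are a test on $Y^{n+L}$ and a measure $\Lambda_n$ on $\mathcal Y^n$ with the following properties.*

*(a) Whatever $Y^n$ is, the encoder can use the last $L$ slots to pass the test with probability at least $1-\theta$.*

*(b) There is a way of using all $n+L$ slots, called the alarm, for which $\mathbb P[Y^n=y^n,\ \text{test passed}]\le\Lambda_n(y^n)$ for all $y^n$.*

*(c) $\Lambda_n(\mathcal T_n)\le(n+1)^{|\mathcal S||\mathcal Y|}e^{-n\rho_\delta(P)}$.*

*Only the states in these $n+L$ slots are used.*

*Proof:* Let $\phi[s^n]$ be a maximizing strategy in the definition of $\rho_\delta(P)$ when $Q'$ is the type of $s^n$, chosen as a function of that type. Put
$$\Lambda_n(y^n)=\sum_{s^n}\prod_{i=1}^nG_{\phi[s^n]}(s_i,y_i).$$
The pairs $(s^n,y^n)$ of joint type $\Gamma$ contribute at most $e^{-nD(\Gamma\|G_{\phi[s^n]})}$ in total. This proves (c).

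Suppose first that all strategies induce the same distribution of $a(Y)$. Changing a strategy in one state shows that $W(\mathcal Y_a|x,s)$ does not depend on $x$. Every cell that is possible in a state is then unavoidable in it, so the indicator in (4) has no effect. Take $L=0$ and a test that is always passed, and let the alarm send $\phi[S^n](S_i)$.

Otherwise, time sharing between two strategies gives $k$ distinct label distributions $p_0,\dots,p_{k-1}$. Choose $\xi>0$ so small that
$$\sum_a\max\{p_z(a),p_{z'}(a)\}-k\xi>1\qquad\text{for all }z\ne z'.\tag{6}$$
Say that the last $L$ outputs *signal* $z$ if each label $a$ occurs among them at least $L(p_z(a)-\xi)$ times. The test is passed if they signal the checksum $\sum_{i\le n}a(Y_i)\bmod k$. For large $L$, (a) follows from the law of large numbers.

To prove (b), let $L_a$ be the number of the last $L$ states that lie in $\mathcal S_a$. Since $\sum_aL_a\le L$, (6) shows that at most one $z$ satisfies $L_a\ge L(p_z(a)-\xi)$ for all $a$. Call it $z_0$, with $z_0=0$ if there is none. The encoder knows $z_0$ from the start. It can prevent any given $z\ne z_0$ from being signaled: it picks a label with $L_a<L(p_z(a)-\xi)$ and avoids $\mathcal Y_a$ in every state outside $\mathcal S_a$. The alarm does this whenever the checksum differs from $z_0$.

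It remains to describe the first $n$ slots. Put $a(s)=a$ for $s\in\mathcal S_a$, and $a(s)=0$ for the other states. Modulo $k$, let
$$\sigma_i=\sum_{j\le i}a(Y_j)+\sum_{i<j\le n}a(S_j),\qquad b_i=z_0-\sigma_{i-1}+a(S_i).$$
The encoder knows $b_i$ before slot $i$, and $\sigma_i=z_0$ if and only if $a(Y_i)=b_i$. If $S_i\notin\mathcal S_{b_i}$, the alarm avoids $\mathcal Y_{b_i}$. Otherwise it sends $\phi[S^n](S_i)$. Consequently, $\sigma_i=z_0$ implies
$$S_i\in\mathcal S_{a(Y_i)},\qquad X_i=\phi[S^n](S_i),\qquad\sigma_{i-1}=z_0.$$
Passing the test requires $\sigma_n=z_0$, so by backward induction it requires these relations for every $i\le n$. Multiplying the transition probabilities and averaging over the states gives (b). ∎

**Theorem 3.** *If (3) holds, then for every $P\in\mathcal P$ with $K(P)>R$,*
$$E(R)\ge\rho(P)+K(P)-R.$$

*Proof:* Let $W(y^\circ|x^\circ,s^\circ)=0<W(y^\circ|x',s^\circ)$. Fix $\delta>0$, and fix $\theta\in(0,\frac14)$ so small that $R'=R/(1-4\theta)<K(P)-\theta$.

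The random coding proof of the Gel'fand–Pinsker theorem [12, Sec. 7.6] produces typical outputs. After expurgation, it gives for all large $n$ a block code with at least $e^{n(K(P)-\theta)}$ messages such that, for each message, decoding is correct and $Y^n\in\mathcal T_n$ with probability at least $1-\theta$.

Form as many disjoint groups of $\lceil e^{nR'}\rceil$ messages as possible. Their decoding regions are disjoint. By Lemma 2(c), some group $\mathcal M$ has a decoding region whose intersection $\mathcal A$ with $\mathcal T_n$ satisfies
$$\Lambda_n(\mathcal A)\le\exp\{-n(\rho_\delta(P)+K(P)-\theta-R')+o(n)\}.\tag{7}$$
We use $\mathcal M$ as the message set.

Choose $L''$ with $(1-Q(s^\circ)W(y^\circ|x',s^\circ))^{L''}\le\theta$. By (3), two strategies have different output distributions, so the DMC whose inputs are strategies has positive capacity. Fix a code for this DMC with $2^{L''}$ messages and maximal error probability at most $\theta$. Its length $L'$ does not depend on $n$.

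Transmission proceeds in rounds of four phases.

1. *Announcement ($L'$ slots).* The encoder sends the set $T$ of slots of phase 4 in which the state is $s^\circ$. The decoder obtains $\widehat T$, which the encoder learns through feedback.
2. *Data ($n$ slots).* If $\widehat T=T$, the encoder sends $M$.
3. *Checksum ($L$ slots).* If $\widehat T=T$, the encoder acts as in Lemma 2(a).
4. *Confirmation ($L''$ slots).* The encoder sends $x'$ throughout if the data phase was decoded as $M$, and $x^\circ$ otherwise.

If $\widehat T\ne T$, phases 2 and 3 are used for the alarm instead.

The decoder stops and outputs its estimate if the data output lies in $\mathcal A$, the test is passed, and $y^\circ$ appears in a slot of $\widehat T$. Otherwise a new round begins.

Given $M$, the rounds are i.i.d., and each ends with a correct decision with probability at least $1-4\theta$. If $\widehat T=T$, a wrong decision is impossible, because $x^\circ$ cannot produce $y^\circ$ in state $s^\circ$. The event $\widehat T\ne T$ is independent of the states in phases 2 and 3, so by Lemma 2(b) a round ends in error with probability at most $\Lambda_n(\mathcal A)$. We obtain a VLF code with
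$$\ell=\frac{n+L+L'+L''}{1-4\theta},\qquad\epsilon\le\frac{\Lambda_n(\mathcal A)}{1-4\theta}.$$
Its rate tends to $R$. Apply (7), and let $n\to\infty$ and then $\theta,\delta\to0$. ∎

## III. Reliability Function: Upper Bounds

We first show that the output of a good code has large entropy, even after conditioning on an event that is not too rare. The proof combines the usual Gel'fand–Pinsker converse with the change-of-measure method of Tyagi and Watanabe [13]. For a distribution $\mu$ on $\mathcal Y^n$, let $\bar\mu$ be the average of its $n$ marginals.

**Lemma 4.** *There is a function $\delta(\gamma)$, depending only on the channel and tending to zero with $\gamma$, with the following property. Take any encoder and any map $g:\mathcal Y^n\to\mathcal M$. Let $\mathcal E\subseteq\{g(Y^n)=M\}$ be an event determined by $(M,Y^n)$ with $\mathbb P[\mathcal E]\ge e^{-n\gamma}$, and let $\mu$ be the law of $Y^n$ given $\mathcal E$. Then some $P\in\mathcal P$ satisfies $\|\bar\mu-P\|\le\delta(\gamma)$ and*
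$$H(\mu)\ge\log|\mathcal M|+n\big(H(P)-K(P)-\delta(\gamma)\big),\tag{8}$$
$$\log|\mathcal M|\le n\big(K(P)+\delta(\gamma)\big).\tag{9}$$

*Proof:* See the Appendix. ∎

The next lemma is where we use the fact that the partition is the finest admissible one. The *graph* of a measure on $\mathcal S_a\times\mathcal Y_a$ is the bipartite graph on these two sets whose edges are the pairs of positive mass.

**Lemma 5.** *Suppose that (2) fails and $P$ has full support. Then $\rho(P)<\infty$. Moreover, for every $\eta>0$ there are a distribution $Q'$, numbers $r_a$ with $\sum_ar_a\le\rho(P)+\eta$, and distributions $\Gamma_\phi\ll G_\phi$ with marginals $Q'$ and $P$, such that for all $\phi$ and $a$ the graph of $\Gamma_\phi$ on $\mathcal S_a\times\mathcal Y_a$ is connected and*
$$\sum_{(s,y)\in\mathcal S_a\times\mathcal Y_a}\Gamma_\phi(s,y)\log\frac{\Gamma_\phi(s,y)}{G_\phi(s,y)}\le r_a.\tag{10}$$

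*Proof:* Since (2) fails, each letter $y$ is unavoidable in some state $s_y$, and $s_y\in\mathcal S_{a(y)}$. Fix $a$ and let $p=P(\cdot|\mathcal Y_a)$. For $F\subseteq\mathcal Y_a$, let $\mathcal S(F)\subseteq\mathcal S_a$ be the set of states in which $F$ is unavoidable. We claim that some distribution $q$ on $\mathcal S_a$ satisfies
$$q(\mathcal S(F))>p(F)\qquad\text{for all }\emptyset\ne F\subsetneq\mathcal Y_a.\tag{11}$$

Suppose not. The minimax theorem gives a probability vector $(\alpha_F)$ on these sets such that, for all $s\in\mathcal S_a$,
$$\sum_{F:\,s\in\mathcal S(F)}\alpha_F\le\beta:=\sum_F\alpha_Fp(F).\tag{12}$$
Taking $s=s_y$ gives $\sum_{F\ni y}\alpha_F\le\beta$. The $p$-average of the left side is $\beta$, so equality holds for every $y\in\mathcal Y_a$.

Split $\mathcal Y_a$ into classes according to membership in the sets $F$ with $\alpha_F>0$. There are at least two classes. For each class, the sets containing it have total weight $\beta$, and different classes give different families of sets. If two classes were unavoidable in the same state, the left side of (12) would therefore exceed $\beta$. Thus replacing $\mathcal Y_a$ by its classes gives a strictly finer admissible partition. This contradiction proves (11). After a small perturbation, we may assume that $q$ has full support on $\mathcal S_a$.

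Consider the graph of $G_\phi$ on $\mathcal S_a\times\mathcal Y_a$. Every state has a neighbor, and the neighborhood of $F$ contains $\mathcal S(F)$. If there were several components, adding (11) over them would give $1>1$. So the graph is connected.

By the supply–demand theorem [14], two non-negative measures of equal mass have a coupling supported on the edges if and only if the mass of each set of outputs is at most the mass of its neighborhood. Place a small mass on every edge and subtract its marginals from $q$ and $p$. By the strictness of (11), the remainders satisfy this condition. Hence $q$ and $p$ have a coupling that is positive exactly on the edges.

Combine these couplings with weights $P(\mathcal Y_a)$. This gives distributions $\Gamma^1_\phi\ll G_\phi$ with connected graphs, with $Y$-marginal $P$, and with an $S$-marginal that does not depend on $\phi$. In particular, $\rho(P)<\infty$.

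Let $\Gamma^0_\phi$ be inner minimizers in (5) for an optimal state distribution. The minimization separates over the blocks $\mathcal S_a\times\mathcal Y_a$. We may therefore choose both $\Gamma^0_\phi$ and $\Gamma^1_\phi$ so that block $a$ depends only on the restriction of $\phi$ to $\mathcal S_a$.

Put $\Gamma_\phi=(1-t)\Gamma^0_\phi+t\Gamma^1_\phi$. For small $t>0$, convexity gives $\max_\phi D(\Gamma_\phi\|G_\phi)\le\rho(P)+\eta$. Let $r_a$ be the maximum over $\phi$ of the left side of (10). Since the sets $\mathcal S_a$ are disjoint, one strategy attains all these maxima, and so $\sum_ar_a\le\rho(P)+\eta$. ∎

**Lemma 6.** *Suppose that (2) fails and $P$ has full support. For every $\eta>0$ there is $c<\infty$ such that, for every $n$, every encoder $X_i=f_i(Y^{i-1},S^\infty)$, and every $\mathcal B\subseteq\mathcal Y^n$,*
$$\mathbb P[Y^n\in\mathcal B]\ge e^{-n(\rho(P)+\eta)}\,P^n(\mathcal B)^c.$$

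*Proof:* Take $Q',\Gamma_\phi,r_a$ from Lemma 5. It suffices to prove the bound with $3\eta$ in place of $\eta$.

We start with a one-letter inequality. Put
$$h_\phi(y)=\sum_s\Gamma_\phi(s|y)\log\frac{\Gamma_\phi(s,y)}{G_\phi(s,y)},\qquad r(y)=\frac{r_{a(y)}}{P(\mathcal Y_{a(y)})}.$$
For a distribution $p$ on $\mathcal Y$, let $\nu(s)=\sum_yp(y)\Gamma_\phi(s|y)$ and
$$J_\phi(p)=D(p\|P)-D(\nu\|Q').$$
This function is continuous and non-negative. By strict convexity of $t\log t$, it vanishes only if $p/P$ is constant on the neighbors of each state. By connectedness, $p/P$ is then constant on each cell, and (10) gives $\sum_yp(y)h_\phi(y)\le\sum_yp(y)r(y)$.

Therefore $J_\phi$ is bounded away from zero on the compact set where $\sum_yp(y)(h_\phi(y)-r(y))\ge\eta$. It follows that, for some finite $c_0\ge0$ and all $p,\phi$,
$$\sum_yp(y)h_\phi(y)\le\sum_yp(y)r(y)+\eta+c_0J_\phi(p).\tag{13}$$

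Now let $N_i$ be the law of $(Y^i,S_{i+1}^n)$ under the given encoder. Thus $N_0=Q^n$, and $N_n$ is the output law. At step $i$ write $v=(y^{i-1},s_{i+1}^n)$, and define a distribution on strategies by
$$\lambda_i(\phi|v)=\prod_s\mathbb P\big[X_i=\phi(s)\,\big|\,(Y^{i-1},S_{i+1}^n)=v,\ S_i=s\big].$$
Conditional distributions given null events are chosen arbitrarily. Then $N_i$ is the $(v,y)$-marginal of
$$\widehat N_i(v,\phi,s,y)=N_{i-1}(v,s)\,\lambda_i(\phi|v)\,W(y|\phi(s),s).$$

Assume that $\mathcal B\neq\emptyset$ and set $\mu_n=P^n(\cdot|\mathcal B)$. We replace outputs by states one at a time, from right to left. Given $\mu_i$ on $\mathcal Y^i\times\mathcal S^{n-i}$, put
$$\widehat\mu_i(v,\phi,s,y)=\mu_i(v,y)\,\lambda_i(\phi|v)\,\Gamma_\phi(s|y),$$
and let $\mu_{i-1}$ be its $(v,s)$-marginal. Write $\mathbb E_i$ for expectation under $\widehat\mu_i$, and let $\Delta_i=D(\mu_i\|P^i\times Q'^{\,n-i})$. Data processing, followed by expansion of the logarithm, gives
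$$\begin{aligned}D(\mu_i\|N_i)&\le D(\widehat\mu_i\|\widehat N_i)\\&=D(\mu_{i-1}\|N_{i-1})+\Delta_i-\Delta_{i-1}+\mathbb E_i\log\frac{\Gamma_\phi(S,Y)}{Q'(S)W(Y|\phi(S),S)}.\end{aligned}$$
Each coordinate is replaced only once, so
$$D(\mu_0\|N_0)=\Delta_0+\sum_i\mathbb E_i\log\frac{Q'(S)}{Q(S)}.$$
All terms are finite, by induction on $i$. Adding these relations, we obtain
$$D(\mu_n\|N_n)\le\Delta_n+\sum_i\mathbb E_i\,h_\phi(Y).\tag{14}$$

Under $\widehat\mu_i$, the law of $Y$ given $(v,\phi)$ is $\mu_i(\cdot|v)$, and we apply (13) to this law. The corresponding distributions $\nu$, averaged over $\lambda_i(\cdot|v)$, give $\mu_{i-1}(\cdot|v)$. By convexity and the chain rule,
$$\mathbb E_i\,J_\phi(\mu_i(\cdot|V))\le\mathbb E_i\,D(\mu_i(\cdot|V)\|P)-\mathbb E_i\,D(\mu_{i-1}(\cdot|V)\|Q')=\Delta_i-\Delta_{i-1}.$$
These terms sum to at most $\Delta_n$. Hence (14) yields
$$D(\mu_n\|N_n)\le(1+c_0)\Delta_n+n\eta+n\sum_y\bar\mu_n(y)r(y).$$
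Since $D(\bar\mu_n\|P)\le\Delta_n/n$, Pinsker's inequality bounds the last term by
$$n\sum_ar_a+\|r\|_\infty\sqrt{2n\Delta_n}\le n(\rho(P)+2\eta)+\frac{\|r\|_\infty^2}{2\eta}\Delta_n.$$
The lemma follows because $-\log N_n(\mathcal B)\le D(\mu_n\|N_n)$ and $\Delta_n=-\log P^n(\mathcal B)$. ∎

**Theorem 7.** *The reliability function satisfies the following bounds.*

*(a) If (2) fails, then for every $\eta>0$ there is $c<\infty$, independent of $R$, such that*
$$E(R)\le\rho(P^*)+\eta+c\,(C-R).$$

*(b) If (2) fails, then*
$$E(R)\le\max_{P\in\mathcal P:\,K(P)\ge R}\big(D(P\|w)+K(P)\big)-R.$$

*(c) If (3) fails, then $E(R)\le\kappa(1-R/C)$, where $\kappa$ is the largest value of $\log\frac{W(y|x,s)}{W(y|x',s)}$ over positive entries.*

*Proof:* Consider a sequence of codes as in Definition 1. We may assume that $\epsilon$ decays exponentially in $\ell$.

Markov's inequality gives $\mathbb P[\tau\le\ell+1]\ge1/(\ell+1)$. So for large $\ell$ there is $n\le\ell+1$ such that
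$$\mathcal E=\{\tau=n,\ g_n(Y^n)=M\}$$
has probability at least $\frac12(\ell+1)^{-2}$. Also $\mathbb P[\mathcal E]\le|\mathcal Y|^n/|\mathcal M|$, so $n$ grows linearly in $\ell$. Lemma 4 therefore applies with $\gamma\to0$; let $\mu$ and $P$ be as there. The set $\mathcal A\subseteq\mathcal Y^n$ on which $\tau=n$ has $\mu(\mathcal A)=1$. For any fixed positive function $\omega$ on $\mathcal Y$ of total mass at most one, (8) gives
$$\begin{aligned}-\log\omega^n(\mathcal A)&\le D(\mu\|\omega^n)=-H(\mu)-n\sum_y\bar\mu(y)\log\omega(y)\\&\le n\big(D(P\|\omega)+K(P)\big)-\ell R+o(\ell).\end{aligned}\tag{15}$$

*(a)* Take $\omega=P^*$. By (1),
$$-\log(P^*)^n(\mathcal A)\le\ell(C-R)+o(\ell).$$
For all messages $m$ but at most one, the set $\mathcal B_m=\{y^n\in\mathcal A:g_n(y^n)\ne m\}$ carries at least half of the $(P^*)^n$-mass of $\mathcal A$. When $m$ is sent, every output in $\mathcal B_m$ causes an error. Applying Lemma 6 to $P^*$, to $\mathcal B_m$, and to the encoder for message $m$, and averaging over $m$, proves (a).

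*(b)* Every message produces $y^n$ with probability at least $w^n(y^n)$. Hence $\epsilon\ge(1-1/|\mathcal M|)\,w^n(\mathcal A)$. Use (15) with $\omega=w$, noting that $D(P\|w)+K(P)\ge0$, and pass to a subsequence along which $P$ converges. By (9) and upper semicontinuity, the limit has $K(P)\ge R$, and (b) follows.

*(c)* Here we use a different time instant. Fix $\theta\in(0,1)$, and set $n=\lfloor(1-\theta)\ell R/C\rfloor$ and $Z=S_{n+1}^\infty$. Each value of $Z$ defines an encoder for the first $n$ slots whose rate exceeds $C$ by a fixed margin. By (9), the probability $\beta$ of guessing $M$ optimally from $(Y^n,Z)$ tends to zero.

Thus $\mathbb P[\tau\le n]\le\beta+\epsilon\to0$, and $\mathbb E(\tau-n)^+\le\ell-n+o(\ell)$. With $t=\lceil(1+\theta)(\ell-n)\rceil$, Markov's inequality gives
$$\mathbb P[\tau\le n+t]\ge\frac{\theta}{1+\theta}-o(1).$$

The states after time $n$ are determined by $Z$. Since (3) fails, changing the inputs changes the probability of any continuation $y_{n+1}^{n+t}$ by a factor of at most $e^{\kappa t}$. Consequently,
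$$\mathbb P[y_{n+1}^{n+t}\,|\,M,Y^n,Z]\ge e^{-\kappa t}\,\mathbb P[y_{n+1}^{n+t}\,|\,Y^n,Z].$$
Draw $M'$ from the posterior of $M$ given $(Y^n,Z)$, conditionally independently of everything else. The decoder's output equals $M'$ with probability at most $\beta$, so
$$\epsilon\ge e^{-\kappa t}\,\mathbb P[\tau\le n+t,\ g_\tau(Y^\tau)\ne M']\ge e^{-\kappa t}\big(\mathbb P[\tau\le n+t]-\beta\big).$$
Let $\ell\to\infty$ and then $\theta\to0$. ∎

## IV. Reliability Function: Exact Results

**Theorem 8.** *For every channel with $C>0$:*

*(a) if (2) holds, then $E(C^-)=\infty$;*

*(b) if (3) holds and (2) fails, then $E(C^-)=\rho(P^*)$, and $0<\rho(P^*)<\infty$;*

*(c) if (3) fails, then $E(C^-)=0$.*

*Proof:* Part (a) follows from [1, Thm 2], and part (c) from Theorem 7(c).

In case (b), Theorem 3 with $P=P^*$ gives $E(R)\ge\rho(P^*)+C-R$. Letting $R\uparrow C$ and then $\eta\downarrow0$ in Theorem 7(a) gives the matching bound. Finiteness is part of Lemma 5.

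For positivity, let $P_\phi(y)=\sum_sQ(s)W(y|\phi(s),s)$. Data processing gives $\rho(P^*)\ge\max_\phi D(P^*\|P_\phi)$. This is positive because, under (3), the distributions $P_\phi$ are not all equal. ∎

**Theorem 9.** *Suppose that $C>0$, that (2) fails, and that in each state at most one output letter is unavoidable. Then for $0<R<C$,*
$$E(R)=\max_{P\in\mathcal P:\,K(P)\ge R}\big(D(P\|w)+K(P)\big)-R.\tag{16}$$
*If in addition $w=\lambda P^*$ for a constant $\lambda$, then $E(R)=\log\frac1\lambda+C-R$.*

*Proof:* If (3) failed, each state would have only one possible output, and $C$ would be zero. So (3) holds.

The partition into singletons is admissible. Write $y(s)$ for the unavoidable letter of $s$, when there is one. A finite value in (5) forces $\Gamma$ to be supported on the pairs $(s,y(s))$. For every $Q'$, a strategy minimizing each $W(y(s)|\phi(s),s)$ is then a maximizer. Minimizing over $Q'$ by the log-sum inequality gives $\rho(P)=D(P\|w)$.

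Theorems 3 and 7(b) now differ only in that the first requires $K(P)>R$. To remove the difference, replace $P$ by $(1-t)P+tP^*$, use the concavity of $K$, and let $t\downarrow0$. The last statement follows from (1), since $D(P\|w)=\log\frac1\lambda+D(P\|P^*)$. ∎

The channels below have binary inputs and outputs. Each is symmetric under exchanging $0$ and $1$, so the unique $P^*$ is uniform. We write $d(\cdot\|\cdot)$ for binary divergence.

**Example 1** (Memory with stuck cells). A cell is stuck at $0$ or at $1$, each with probability $q/2$, and is otherwise noiseless, where $0<q<1$. Here $C=(1-q)\log2$ [12, Sec. 7.6] and $w=qP^*$. Therefore
$$E(R)=\log\frac1q+(1-q)\log2-R.$$
The exponent at capacity is that of the event that *every* cell is stuck. ▲

**Example 2** (The partition matters). There are two equiprobable states $s\in\{0,1\}$. The input $s$ is received correctly, and the input $1-s$ is received as $s$ with probability $p\in(0,1)$. Then $w=pP^*$, so $E(R)=\log\frac1p+C-R$.

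If the indicator were removed from (4), the value of (5) would be at most $\frac12\log\frac1p$. Indeed, for $Q'=Q$ the two constant strategies would give this value and the other two would give zero. The checksum in Lemma 2 thus at least doubles the exponent that the type test alone guarantees. ▲

**Example 3** (The channel of [1, Example 3]). With probability $q\in(0,1)$ the channel is a binary symmetric channel (BSC) with crossover probability $p\in(0,\frac12]$, and otherwise it is noiseless. Condition (3) holds, (2) fails, and $k=1$.

Let $Q'$ give weight $\beta$ to the noisy state. A finite value in (5) requires $\beta\ge\frac12$. For each such $\beta$ the constant strategies are maximizers, with value $d(\beta\|q)+\beta\,d(\frac1{2\beta}\|p)$. Minimizing over $\beta$ gives the divergence between $P^*$ and the output law of a constant strategy:
$$E(C^-)=d\big(\tfrac12\,\big\|\,pq\big)=-\tfrac12\log\big(4pq(1-pq)\big).$$
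▲

**Example 4** (Positive channels with nonlinear reliability). Follow the memory of Example 1 by a BSC with crossover probability $\xi\in(0,\frac12)$. Denote the capacity and reliability function by $C_\xi$ and $E_\xi$. Theorem 8 gives $E_\xi(C_\xi^-)=0$. Theorem 7(b) gives $E_\xi(R)\le\log\frac2q$, because $w\ge q/2$ and $K(P)\le H(P)$. If $E_\xi$ were affine, we would have
$$E_\xi(R)\le(1-R/C_\xi)\log\tfrac2q.\tag{17}$$

Use repeated rounds of $n$ data slots and $\alpha n$ confirmation slots, ignoring rounding. The decoder accepts if the data output has nearly uniform type and most confirmation outputs are $1$. The encoder acts as follows.

- If more than a fraction $(1+q)/4$ of the confirmation cells are stuck at $1$, it writes zeros in the data slots. The data outputs are then i.i.d. Bernoulli with parameter $b_\xi=q/2+\xi(1-q)$.
- Otherwise it sends the message with a Gel'fand–Pinsker code. It then writes ones if decoding was correct and zeros if not. A false confirmation needs at least $(1-q)\alpha n/4$ crossovers, which has probability at most $(2\xi^{(1-q)/4})^{\alpha n}$.

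For $R<C_\xi/(1+\alpha)$, a round is accepted with probability tending to one. Letting the tolerance of the type test shrink, we get
$$E_\xi(R)\ge\frac1{1+\alpha}\min\Big\{d\big(\tfrac12\big\|b_\xi\big),\ \alpha\Big(\tfrac{1-q}4\log\tfrac1\xi-\log2\Big)\Big\}.$$
As $\xi\to0$ we have $C_\xi\to C_0=(1-q)\log2$. Since $\alpha>0$ is arbitrary, $\liminf_{\xi\to0}E_\xi(R)\ge d(\frac12\|\frac q2)>0$ for every $R<C_0$. For $R$ close to $C_0$ this contradicts (17). Hence $E_\xi$ is not affine for any sufficiently small $\xi$. ▲

## V. Concluding Remarks and Further Work

Knowing the future states does not enlarge the class of channels that admit error-free variable-length communication. It does keep the error exponent positive up to capacity on every channel that would admit such communication with an informed decoder. Burnashev's straight line, by contrast, can fail even when all transition probabilities are positive.

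The following problems are left open.

- Determine $E(R)$ below capacity for channels that fail (2) and are not covered by Theorem 9.
- When (3) fails, determine the precise behavior of $E(R)/(C-R)$ as $R\uparrow C$.
- Determine the reliability function under limited look-ahead. The scheme of Section II looks ahead by a whole block.

## Appendix

### Proof of Lemma 1

A constant $U$ shows that $K\ge0$. By the support lemma [12, App. C], an alphabet of size $|\mathcal X||\mathcal S|+1$ for $U$ suffices to preserve $P_{SX}$ and $H(S|U)-H(Y|U)$. Compactness then shows that the maximum defining $K$ is attained and that $K$ is upper semicontinuous.

We have
$$K(P)-H(P)=\max\big(H(S|U)-H(Y|U)\big)-H(Q).$$
This is concave in $P$, as one sees by including in $U$ a time-sharing variable independent of $S$. Hence $K$ is concave as well.

Let $P^*$ be any maximizer and put $P_t=(1-t)P^*+tP$. Since
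$$H(P_t)\ge(1-t)H(P^*)+tH(P)+tD(P\|P_t),$$
we obtain
$$C\ge K(P_t)\ge(1-t)C+tK(P)+tD(P\|P_t).$$
Subtracting $(1-t)C$, dividing by $t$, and letting $t\downarrow0$ proves (1), which implies uniqueness. A uniform input produces an output distribution of full support, so (1) also forces $P^*$ to have full support. ∎

### Proof of Lemma 4

Let $\widetilde P$ be the law of $(M,S^n,X^n,Y^n)$ given $\mathcal E$. All entropies below refer to this law. Its divergence from the unconditioned law is at most $n\gamma$.

Put $U_i=(M,Y^{i-1},S_{i+1}^n)$. Let $J$ be an independent uniform index in $\{1,\dots,n\}$, and set $U=(J,U_J)$ and $(S,X,Y)=(S_J,X_J,Y_J)$. The chain rule and convexity of divergence give
$$n\gamma\ge\big(nH(S)-H(S^n|M)\big)+nD(\widetilde P_S\|Q)+nD\big(\widetilde P_{Y|USX}\big\|W\,\big|\,\widetilde P_{USX}\big).\tag{18}$$
Here the first two terms sum to $D(\widetilde P_{S^n|M}\|Q^n|\widetilde P_M)$, and all three terms are non-negative.

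Sum over $i$ the identities
$$H(Y^i,S_{i+1}^n|M)-H(Y^{i-1},S_i^n|M)=H(Y_i|U_i)-H(S_i|U_i).$$
Together with (18), this gives
$$H(Y^n|M)=H(S^n|M)+n\big(H(Y|U)-H(S|U)\big)\ge n\big(H(Y|U)+I(U;S)-\gamma\big).\tag{19}$$

By (18) and Pinsker's inequality, $\widetilde P_{USXY}$ is within $\sqrt{2\gamma}$ of the distribution $Q\widetilde P_{UX|S}W$. Let $P\in\mathcal P$ be the output marginal of the latter, so that $\|\bar\mu-P\|\le\sqrt{2\gamma}$. Under that distribution, $H(Y|U)+I(U;S)\ge H(P)-K(P)$.

Conditional entropy is uniformly continuous in the joint distribution, with a modulus that does not depend on the conditioning alphabet [15]. So the same inequality holds under $\widetilde P$, up to an error that depends only on $\gamma,|\mathcal S|,|\mathcal Y|$ and vanishes with $\gamma$.

Finally, $\widetilde P_M(m)\le e^{n\gamma}/|\mathcal M|$, and $M$ is a function of $Y^n$ on $\mathcal E$. Hence
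$$H(\mu)=H(M)+H(Y^n|M)\ge\log|\mathcal M|-n\gamma+H(Y^n|M).$$
With (19), this proves (8). Inequality (9) follows from (8) and $H(\mu)\le nH(\bar\mu)$, after enlarging $\delta(\gamma)$. ∎
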